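# Between Transparency and Opacity: Steering a Learning Algorithm through Its Consumers

Claude

*Autonomous unpublished manuscript*

A firm delegates its decisions to a $Q$-learning algorithm and faces short-lived strategic consumers. Waizmann (2024) compares showing consumers all of the algorithm's inputs with showing them none. We ask what a designer can achieve when any disclosure policy is available. For generic games, under a condition on either payoffs or experimentation, the attainable long-run outcomes form an explicit polytope. Consumers must best-respond, but the firm need not: each action it uses only has to earn a maximin outside option. Every point of the polytope can be reached from every initial guess of the algorithm, without payments and without informative signals about the firm's action. Pure outcomes that strictly beat the outside option can be reached while showing all inputs to all but a vanishing share of consumers. Transparency and opacity can both be far from optimal. The result relies on the algorithm overweighting recent data, and it fails for sample averages.

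# 1. Introduction

A learning algorithm is trained on the reactions of its consumers, and these reactions depend on what consumers know about it. Whoever controls that knowledge therefore has some control over the algorithm. This paper determines how much.

We work in the model of Waizmann (2024), in which a $Q$-learning firm meets a sequence of Bayesian consumers. Waizmann calls the algorithm *transparent* if consumers see its inputs and *opaque* if they do not. He shows that opacity can benefit both sides. We add a designer, such as a regulator or a platform, who sees the inputs and commits to what each consumer is told. The designer cannot pay anyone, alter the algorithm, or communicate with it.

We obtain four results. First, two linear constraints limit every disclosure policy. Consumers must best-respond, and every action the firm keeps using must earn at least its outside option. The outside option is computed by an iterated elimination of actions.

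Second, these are the only constraints. In a generic game, any outcome that satisfies them can be implemented from any initial guess. The firm's incentive constraints are thus replaced by participation constraints. In particular, the designer can move the algorithm out of a strict Nash equilibrium and keep it at a strictly dominated action. The two results match exactly if no action is eliminated, as under Waizmann's richness conditions, or if experimentation vanishes slowly enough. Optimal disclosure is then a linear program.

Third, little secrecy is needed. For pure outcomes that strictly beat the outside option, the number of consumers who are denied the inputs is at most of the order of the number of the algorithm's experiments.

Fourth, the designer's power comes from the algorithm's step sizes. It is present for step sizes $n^{-\kappa}$ with $1/2<\kappa<1$ and can disappear at $\kappa=1$.

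The main technical difficulty is that consumers know the date. Recommendations must be credible in every period, so convergence of time averages is not enough. Almost sure convergence of the greedy action cannot be expected either, since experiments keep tempting the algorithm away. We prove that the probability of being off target in a given period tends to zero.

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses earlier work. Section 5 concludes. The Appendix contains the proofs.

# 2. Model and algorithm

## 2.1. Model

**Environment** In each period $t=0,1,\dots$ a state $s^t$ is drawn independently from a full-support distribution $q$ on a finite set $S$. The algorithm sees $s^t$ and takes an action $a^t$ in a finite set $A$, with $|A|\ge2$. A new consumer sees a signal $\phi$, drawn from a full-support distribution $p(\cdot|a^t)$ on a finite set $\Phi$. She then takes an action $y$ in a finite set $A_{\rm SR}$. Simultaneous moves correspond to $|\Phi|=1$.

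The consumer receives $u_{\rm SR}(a^t,y)$. The firm receives a profit $r^t$, drawn independently from a distribution that depends on $(s^t,a^t,y)$ and has mean $u_Q(s^t,a^t,y)$. These distributions are sub-Gaussian, and their supports are unbounded above. We impose no richness condition on mean profits.

A *plan* is a map $\tau:\Phi\to A_{\rm SR}$. Expected payoffs are
$$U(s,a,\tau)=\sum_\phi p(\phi|a)u_Q(s,a,\tau(\phi)),\qquad V(a,\tau)=\sum_\phi p(\phi|a)u_{\rm SR}(a,\tau(\phi)).$$

**Example 1.** A firm sets a fee $a\in\{1,2,3\}$, which the consumer cannot see before she decides to buy or leave. She values the service at $5/2$ and receives $0$ if she leaves. The firm collects the fee if she buys. With probability $9/10$ the state is "audit", in which setting fee $3$ costs the firm a fine of $4$. Profits carry additive Gaussian noise. ■

**Disclosure** The algorithm's *inputs* in period $t$ are its past states, actions and profits, together with $s^t$. A *disclosure policy* sends consumer $t$ a private message that depends on the inputs and on the designer's private randomization. The algorithm is transparent if the message is always the inputs, and opaque if the message is constant.

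The game, the policy and the algorithm's parameters are common knowledge, and consumers know the date. In an *equilibrium*, each consumer chooses a plan that maximizes the expectation of $V(a^t,\cdot)$ given her message. We fix a tie-breaking rule for consumers who see all inputs.

**Outcomes** An *outcome* is a distribution $\mu$ over triples $(s,a,\tau)$ whose marginal on $S$ is $q$. Let $\mu^t$ be the law of $(s^t,a^t,\tau^t)$.

**Definition 1.** *An outcome is a* long-run outcome *if it is a limit point of $\frac1T\sum_{t<T}\mu^t$ in some equilibrium under some policy. An outcome $\mu$ is* implementable *if, under some policy, $\mu^t\to\mu$ in every equilibrium.*

## 2.2. Q-learning

The algorithm starts from an arbitrary guess $Q^0:S\times A\to\mathbb R$. Its *greedy action* $g^t(s)$ maximizes $Q^t(s,\cdot)$, with ties broken by a fixed order. With probability $\varepsilon_t$ it *experiments* and picks an action uniformly at random. Otherwise it plays $g^t(s^t)$. Neither the designer nor the consumer sees this randomization in advance.

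If $(s,a)$ is played for the $n$-th time in period $t$, then
$$Q^{t+1}(s,a)=(1-\alpha_n)Q^t(s,a)+\alpha_nr^t,$$
and all other entries are unchanged.

**Assumption (Step-Size).** *$\alpha_n=\alpha n^{-\kappa}$, with $\alpha\in(0,1]$ and $\kappa\in(1/2,1)$.*

**Assumption (Experimentation).** *$\varepsilon_t\downarrow0$ and $\sum_t\varepsilon_t=\infty$.*

# 3. Results

## 3.1. Limits of disclosure

**Example 1** (continued)**.** Fees $1$ and $2$ never lose money in expectation, while fee $3$ does so under an audit. No policy can therefore sustain fee $3$ in the audit state. If audits were certain, fee $3$ would disappear altogether. Consumers could then not be persuaded to leave, and fee $2$ would displace fee $1$. ■

For a nonempty set $D\subseteq A$, let $R(D)$ be the set of plans that are optimal against some belief on $D$. Define
$$\underline U_D(s,a)=\min_{\tau\in R(D)}U(s,a,\tau),\qquad m_D(s,a)=\max_{b\ne a}\underline U_D(s,b).$$
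We call $m_D(s,a)$ the *outside option*. Let $M(D)$ be the polytope of outcomes that satisfy *obedience* and *participation*:
$$\sum_{s,a}\mu(s,a,\tau)\,[V(a,\tau)-V(a,\tau')]\ge0\quad\text{for all }\tau\text{ and }\tau'\ne\tau,\tag{O}$$
$$\sum_\tau\mu(s,a,\tau)\,[U(s,a,\tau)-m_D(s,a)]\ge0\quad\text{for all }(s,a).\tag{P}$$

Set $D_0=A$, and let $D_{k+1}$ be the set of actions used by some outcome in $M(D_k)$. Since $M(D)$ grows with $D$, the sets $D_k$ decrease to a limit $D^*$. They are nonempty: by induction, every $M(D_k)$ contains each Bayes–Nash equilibrium outcome of the one-period game without messages. Write $M^*=M(D^*)$.

**Definition 2.** *The game is* regular *if:*

1. *whenever $D$ is a singleton or one of the $D_k$, each plan in $R(D)$ is uniquely optimal against some belief on $D$;*
2. *for each $k$, some outcome in $M(D_k)$ satisfies (P) strictly at every pair $(s,a)$ used by any outcome in $M(D_k)$.*

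Lebesgue-almost every game is regular (Lemma 5). In a regular game, the optimal plan against an action $a$ is unique. We denote it by $\mathrm{BR}(a)$.

**Theorem 1** (Limits of disclosure)**.** *Every long-run outcome lies in $M(A)$. If the game is regular and*
$$\varepsilon_t\ge t^{-\beta}\ \text{ for all large } t,\ \text{ for some }\beta<1-\kappa,\tag{1}$$
*then every long-run outcome lies in $M^*$.*

*Proof in Appendix A.1.*

A $Q$-value is a weighted average of past profits. An action that earns less than the outside option can stay greedy only by running down profits it earned earlier. This gives (P). The second statement also has to rule out that an eliminated action survives with vanishing probability and lends credibility to rare threats. Condition (1) makes the algorithm forget quickly enough to exclude this.

## 3.2. Partially transparent algorithm

**Example 1** (continued)**.** Suppose the designer wants fee $1$ and could give consumers orders. She first tells them to buy, so that experiments raise the $Q$-value of fee $1$. She then tells them to leave whenever another fee is greedy. A greedy fee is played almost always, so its $Q$-value falls quickly, while that of fee $1$ barely moves. Fee $1$ takes over. From then on, a brief boycott suffices whenever experiments make a higher fee greedy again.

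Consumers would not obey these orders, because buying is optimal at fee $2$. The designer therefore holds a secret lottery. With small probability she trains the algorithm to charge fee $3$ when there is no audit, and sometimes warns consumers about it. The recommendation to leave is credible as long as true warnings are much more likely than boycotts. ■

**Theorem 2** (Folk theorem for disclosure)**.** *Suppose the game is regular. For all parameters $\langle Q^0,(\alpha_n),(\varepsilon_t)\rangle$, every outcome in $M^*$ is implementable.*

*Proof in Appendix A.2.*

The proof follows the example. A rule for dictating plans, which we call a *drill*, brings the algorithm to the target from any starting point. A small *reserve* of lottery tickets is drilled toward an outcome in which every recommendation is strictly credible. The resulting slack covers the retraining of a small batch of other tickets. A retrained batch needs less and less cover, so the slack can be used again. Finally, the reserve itself is shrunk to zero.

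**Corollary 1.** *Suppose the game is regular, and that $D^*=A$ or (1) holds. Then the set of long-run outcomes and the set of implementable outcomes both equal $M^*$. The best long-run average of any weighted sum of profit and consumer surplus is attained, and it equals the maximum of that sum over $M^*$.*

In a regular game, $D^*=A$ holds if every action $a$ has a state $s$ with $U(s,a,\mathrm{BR}(a))\ge m_A(s,a)$. To see this, mix in each state over all such actions, each paired with its best response. The mixture is well defined because a *Stackelberg action*, a maximizer of $U(s,a,\mathrm{BR}(a))$, always qualifies. The condition is implied by inequality (1) of Waizmann (2024) holding for each action in some state, and hence by the richness hypotheses of his Theorem 3.

Outcomes in $M^*$ need not be equilibria of the stage game. A Bayes correlated equilibrium would require $a$ to beat every alternative $b$ against the *same* consumer behavior. Condition (P) compares $a$ with the *worst* treatment that $b$ can credibly receive.

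## 3.3. Almost transparent algorithm

**Example 1** (continued)**.** On tickets drilled toward fee $1$, there is nothing to hide while fee $1$ is greedy. A consumer who sees the inputs buys of her own accord. ■

**Theorem 3** (Almost transparent algorithm)**.** *Suppose the game is regular and $\pi:S\to A$ satisfies*
$$U(s,\pi(s),\mathrm{BR}(\pi(s)))>m_{D^*}(s,\pi(s))\quad\text{for all }s.\tag{2}$$
*Call period $t$* ordinary *if the consumer sees all inputs, $a^t=\pi(s^t)$, and $\tau^t=\mathrm{BR}(\pi(s^t))$. There is a policy under which the probability that period $t$ is ordinary tends to $1$. Moreover, almost surely,*
$$\#\{t<T:\ t\text{ is not ordinary}\}=O\Big(\sum_{t<T}\varepsilon_t\Big).$$
*If the Stackelberg action is unique in each state, the rule that selects it satisfies (2).*

*Proof in Appendix A.3.*

The implied constant is random. With $\varepsilon_t=1/(t+1)$, only $O(\log T)$ of the first $T$ consumers are denied any input.

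## 3.4. Comparison with transparent and opaque algorithms

**Example 1** (continued)**.** All outside options $m_A(s,a)$ equal $0$. Consider an outcome in which consumers always buy, fee $1$ has most of the probability, and every pair except (audit, $3$) is used. It satisfies (O), and it satisfies (P) strictly at the pairs it uses. Hence the game is regular and $D^*=A$. Theorem 3 implements fee $1$ in both states, which gives consumers $3/2$.

Both extreme policies do much worse. By Lemma 3, fee $3$ is eventually never greedy under an audit. Under transparency, consumers therefore eventually buy in that state. Under opacity, fee $3$ has probability at most $1/10+o(1)$, so all late consumers buy. In either case, the audit-state $Q$-values of fees $1$ and $2$ converge to $1$ and $2$, and the firm charges $2$. Consumers receive at most $\frac9{10}\cdot\frac12+\frac1{10}\cdot\frac32=\frac35$.

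If audits are certain, then $D_1=\{1,2\}$ and $D^*=\{2\}$. Under (1), every policy gives consumers $1/2$. Perfect enforcement hurts them, because it removes the danger that made warnings credible. ■

The firm can gain as well. Take the mean payoffs of Example 1 in Waizmann (2024), with equally likely states and no signal. Let quality be high in the first state, low in the third, and high with probability $1/2$ in the second. Let consumers always ask for a repair. This outcome lies in $M(A)=M^*$ and yields profit $17/6$. The expected Stackelberg payoff, which bounds long-run profit under transparency, is $7/3$.

## 3.5. Comparison with sample averaging

The drill uses $\kappa<1$: the greedy action can be marked down before rarely played actions register the change. With $\alpha_n=1/n$, the $Q$-values are sample averages, and Theorem 2 fails.

Consider one state, no signal, and $A=\{H,L\}$. The consumer chooses $y\in\{0,1\}$ and strictly prefers $y=1$ against $H$ and $y=0$ against $L$. Mean profits are $2y$ from $H$ and $1+2y$ from $L$. The game is regular and $D^*=A$. The strictly dominated action $H$ satisfies (2), so it can be implemented for every $\kappa\in(1/2,1)$.

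**Proposition 1.** *In this game, let $\alpha_n=1/n$ and $\varepsilon_t=(t+1)^{-1/2}$. There is $c>0$ such that, under every policy and in every equilibrium, $L$ is greedy in all periods $t\ge1$ with probability at least $c$.*

*Proof in Appendix A.4.*

# 4. Related literature

The model and the distinction between transparent and opaque algorithms are due to Waizmann (2024). He reports results for some intermediate information structures in an online appendix, which we have not consulted. His Claim 1 fixes what consumers observe and then chooses parameters under which a strict equilibrium persists with high probability. Theorem 2 reverses the order: the parameters are fixed and the policy is chosen afterwards. Calvano, Possnig and Tolvanen (2026) study a reinforcement-learning sender whose receiver knows the current policy, which corresponds to transparency.

The closest results on steering learners use stronger instruments. Zhang et al. (2023) steer no-regret learners to equilibria, including Bayes correlated equilibria, with advice and vanishing average payments. Yorulmaz and Başar (2026) use payments and recommendations in games the mediator does not know. In Deng, Schneider and Sivan (2019) and Arslantas, Yuceel and Sayin (2024), a patient opponent manipulates the learner through her own actions. Our designer faces a specific learner, but she has no payments and no actions, and her targets need not be equilibria.

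Two ingredients have clear antecedents. The first is hiding a few unattractive recommendations among many attractive ones. It comes from work on incentivized exploration (Kremer, Mansour and Perry 2014; Mansour, Slivkins and Syrgkanis 2015; Che and Hörner 2018). There, cover comes from uncertainty about exogenous qualities. Here the designer has to create and maintain it by training the algorithm. The second is that unequal updating speeds can sustain dominated actions, as shown by Banchio and Mantegazza (2022). Bell et al. (2021) study the limit behavior of value-based learners whose rewards depend on their own policy.

Condition (O) is the usual obedience constraint (Bergemann and Morris 2016). Our elimination procedure resembles the iterated removal of overwhelmed actions in Friedman and Shenker (1998), with obedience added. Ekmekci (2011) and Vong (2019) use coarse ratings to discipline a strategic seller. Such a seller anticipates punishment, whereas an algorithm has to experience it.

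# 5. Conclusion

Control over what consumers know about an algorithm's inputs can replace the firm's incentive constraints with participation constraints. A policy that is transparent toward almost every consumer can produce very different outcomes from full transparency.

The results are asymptotic and require a committed designer who knows the algorithm's parameters. We give no bound on the length of the transition. When $D^*\ne A$ and (1) fails, we show only that the attainable set of a regular game lies between $M^*$ and $M(A)$.

# A. Proofs

Positive constants $c$ and $C$ may change from line to line. Let $e_t$ indicate an experiment in period $t$, and let $n^t(s,a)$ count the plays of $(s,a)$ before $t$. Let $\bar Q^t$ follow the same recursion as $Q^t$, from the same initial value, with $U(s^t,a^t,\tau^t)$ in place of $r^t$. The *stock* of $(s,a)$ above a level $\theta$ is
$$Z^t_\theta(s,a)=\frac{(\bar Q^t(s,a)-\theta)^+}{\alpha_{n^t(s,a)}},\qquad\text{where }\alpha_0=\alpha_1.$$
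Lemmas 3–5 are proved in Appendix A.5.

## A.1. Proof of Theorem 1

*Step 1: if almost surely $\tau^t\in R(D)$ for all large $t$, then every limit point of the averages lies in $M(D)$.*

Each $\mu^t$ satisfies (O), and hence so does every limit point. Fix $(s,a)$ and $\theta<m_D(s,a)$, and let $b$ attain $m_D(s,a)$. By Lemma 3(a,b), $\liminf_t Q^t(s,b)\ge m_D(s,a)$ almost surely. Hence every late greedy play of $(s,a)$ has $\bar Q^{t+1}(s,a)\ge\theta$. Summing Lemma 3(c) gives
$$0\le Z^T_\theta(s,a)\le O(1)+\sum_{t<T}\mathbb 1\{(s^t,a^t)=(s,a)\}\,[U(s,a,\tau^t)-\theta]+C\sum_{t<T}e_t .$$
Divide by $T$, apply Fatou's lemma, and let $\theta\uparrow m_D(s,a)$. This gives (P). Equilibrium plans lie in $R(A)$, so the first statement of the theorem follows.

Now assume regularity and (1). Call a sequence $x_t\ge0$ *negligible* if $\sum_tt^jx_t<\infty$ for every $j\ge1$. We show by induction on $k$ that $\mathbb P[\tau^t\notin R(D_k)]$ is negligible. The Borel–Cantelli lemma and Step 1 then finish the proof.

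The case $k=0$ is trivial. Assume the claim for $D=D_k$. Put $D'=D_{k+1}$, and let $F$ be the set of pairs used by outcomes in $M(D)$. Let $\gamma^t$ be the law of $(s^t,g^t(s^t),\tau^t)$. Call a triple *rare* if it lies outside $F\times R(D')$, and let $h_t$ be the $\gamma^t$-probability of rare triples.

*Step 2: a recursion for pairs outside $F$.*

Fix $(s,a)\notin F$. Write $m=m_D(s,a)$, and let $b$ attain it. By Lemma 4 we can choose $\theta<m$, arbitrarily close to $m$, such that $U(s,a,\tau)<\theta$ for all $\tau\in R(D')$. Choose $n_1\ge n_*$, with $n_*$ as in Lemma 3, so large that after $n_1$ plays one update moves $\bar Q$ by less than $(m-\theta)/2$. Let $B_t$ be the event that either $n^t(s,a)<n_1$, or $g^t(s)=a$ and $\bar Q^t(s,a)<(\theta+m)/2$.

We claim that $\mathbb P[B_t]$ is negligible. Put $\eta=(m-\theta)/6$. Each of the following fails with negligible probability:

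- All plans in $[t/2,t)$ lie in $R(D)$. This is the induction hypothesis.
- Both $(s,a)$ and $(s,b)$ are played at least $ct^{1-\beta}$ times in $[t/2,t)$. This follows from (1) and the Chernoff bound.
- $|Q^t-\bar Q^t|\le\eta$ at both pairs. This follows from the previous item and Lemma 3(b), summed over $n\ge ct^{1-\beta}$.

When all three hold, the weight in $\bar Q^t(s,b)$ on everything before $t/2$ is at most $\exp(-ct^{1-\beta-\kappa})$, which tends to $0$. For large $t$ we get $Q^t(s,b)\ge m-2\eta$. If $a$ is greedy, then $\bar Q^t(s,a)\ge m-3\eta=(\theta+m)/2$. This proves the claim.

Write $Z^t=Z^t_\theta(s,a)$, and recall that $Z^t\le Ct^\kappa$. Off $B_t$, Lemma 3(c) gives $Z^{t+1}\le Z^t+U(s,a,\tau^t)-\theta$ after a greedy play of $(s,a)$. After an experiment that selects $(s,a)$, it gives
$$Z^{t+1}\le(1-ct^{-\kappa})Z^t+C\,\mathbb 1\{\tau^t\notin R(D')\}.$$
Such an experiment has probability $q(s)\varepsilon_t/|A|$, independently of the past. Thus $z_t=\mathbb E Z^t$ satisfies
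$$z_{t+1}\le(1-c\varepsilon_tt^{-\kappa})z_t+\sum_\tau\gamma^t(s,a,\tau)[U(s,a,\tau)-\theta]+C\varepsilon_th_t+Ct^\kappa\mathbb P[B_t].$$
By (1), $t^j(1-c\varepsilon_tt^{-\kappa})\le(t-1)^j$ for large $t$. Multiplying by $t^j$ and telescoping yields
$$\sum_{t\le T}t^j\sum_\tau\gamma^t(s,a,\tau)[U(s,a,\tau)-\theta]\ge-O(1)-C\sum_{t\le T}t^j\varepsilon_th_t.\tag{3}$$

*Step 3: $h_t$ is negligible.*

Suppose $\sum_tt^jh_t=\infty$ for some $j$. Restrict $\sum_{t\le T}t^j\gamma^t$ to rare triples, normalize it, and let $\xi$ be a limit point as $T\to\infty$. Since $\varepsilon_t\to0$, inequality (3) with $\theta\uparrow m$ shows that $\xi$ satisfies (P) at every pair outside $F$.

For $\tau\notin R(D')$, all triples containing $\tau$ are rare. On these triples, $\mu^t$ and $\gamma^t$ differ by at most $2\varepsilon_th_t$. Hence $\xi$ satisfies (O) at every such $\tau$.

By Lemma 4, $\xi$ is supported on $F\times R(D')$. But $\xi$ is a probability measure on rare triples, a contradiction. Since $\mathbb P[\tau^t\notin R(D')]\le h_t$, the induction is complete. □

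## A.2. Proof of Theorem 2

Write $R=R(D^*)$. Call $\mu\in M^*$ *strict* if (P) is strict at every pair it uses. By (O), every outcome in $M^*$ uses only plans in $R$.

*Step 1: drills.*

For strict $\mu$, the *$\mu$-drill* prescribes plans as follows. At its start it draws $\pi(s)\sim\mu(\cdot|s)$ for each $s$ and sets $\rho_s=\mu(\cdot|s,\pi(s))$. For each $s$ it fixes levels
$$m_{D^*}(s,\pi(s))<\theta<\theta_1<\theta_2<U(s,\pi(s),\rho_s).$$
Each state has a *mode*, initially "build". At the start of each period the mode of $s$ becomes "hold" if $Q^t(s,\pi(s))\ge\theta_2$, becomes "build" if $Q^t(s,\pi(s))<\theta_1$, and otherwise stays as it is.

Suppose $s^t=s$. If the mode of $s$ is hold and $g^t(s)=b\ne\pi(s)$, the drill prescribes a fixed minimizer of $U(s,b,\cdot)$ over $R$. Otherwise it draws a plan from $\rho_s$. By Lemma 2 below, if these prescriptions are followed from some date on, the law of $(s^t,a^t,\tau^t)$ converges to $\mu$.

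*Step 2: tickets.*

The designer privately draws a uniform *ticket* in $[0,1]$. On an *open* ticket the consumer is shown all inputs. On a ticket in a drill she is told only the prescribed plan. Initially all tickets are open.

For each $\tau\in R$, let $\psi_\tau$ be a belief against which $\tau$ is uniquely optimal. Choose $t_0\ge1$ so that, for $t\ge t_0$, putting weight $\varepsilon_t$ on the uniform distribution does not change the unique optimal plan against any $\psi_\tau$ or any pure action. From $t_0$ on, a consumer who sees all inputs plays $\mathrm{BR}(g^t(s^t))$.

Let $\sigma^t$ be the law of the state, action and recommended plan in period $t$, restricted to the event that a recommendation is sent, and computed assuming that earlier recommendations were obeyed. It suffices to make $\sigma^t$ satisfy (O) strictly at every $\tau\in R$, for all $t\ge t_0$. Induction on $t$ then shows that all recommendations are obeyed in every equilibrium.

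Let $\nu$ be the strict outcome given by Lemma 4 for $D=D^*$. Choose $\delta\in(0,1)$ with the following property. If $x>0$ and $\sigma'$ satisfies (O), then every measure within $\ell_1$-distance $3\delta x$ of $x\nu+\sigma'$ satisfies (O) strictly on $R$.

*Step 3: starting the reserve.*

At $t_0$, start the $\nu$-drill on the tickets $[0,x_0]$, where $x_0<1/2$. These tickets form the *reserve*. There is $t_1>t_0$, independent of $x_0$, from which on the law under this drill stays within $\delta$ of $\nu$.

To cover the dates in $[t_0,t_1)$, split $[1/2,1]$ into equal batches, one for each date. The batch for date $t$ is open at all other dates. On this batch, each action $a$ equals $g^t(s^t)$ with some probability $G_t(a)>0$. Indeed, the algorithm may experiment with $a$ at $t-1$, draw a sufficiently high profit, and meet the same state again.

At date $t$, if the greedy action on this batch is $a$, recommend each $\tau\in R$ with probability $c\psi_\tau(a)/G_t(a)$, where $c$ is small. With the remaining probability, show all inputs. Given the recommendation $\tau$, the greedy action on the batch has law $\psi_\tau$. The batch's contribution to $\sigma^t$ therefore satisfies (O) strictly on $R$. Only finitely many dates are involved, so the same holds for $\sigma^t$ when $x_0>0$ is small enough.

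*Step 4: moving tickets.*

Let $x$ be the current measure of the reserve. A *move* takes a set of tickets of measure at most $\delta x$ and starts a new drill on it. Consider a finite list of moves, after which the tickets in drills outside the reserve have targets $\mu_i$ and measures $x'_i$. The list is *settled at $t$* if, absent further moves,
$$\Big\|\sigma^{t'}-x\nu-\sum_ix'_i\mu_i\Big\|_1\le\delta x\quad\text{for all }t'\ge t.$$
The empty list is settled at $t_1$. By Step 1, every finite list is settled at some date.

A move changes each later $\sigma^{t'}$ by at most $2\delta x$. If it is made at a settled date, the choice of $\delta$ keeps all later recommendations strictly obedient. The designer can thus carry out any infinite sequence of moves, provided she waits after each move until the list is settled.

Given $\mu\in M^*$, put $\mu_k=(1-1/k)\mu+\nu/k$, which is strict. In round $k=1,2,\dots$, use finitely many moves to put all tickets outside the reserve into the $\mu_k$-drill. Then move a fraction $\delta$ of the reserve into that drill.

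During round $k+1$ no ticket is open, so $\mu^t=\sigma^t$. This measure is within $C(1-\delta)^k$ of a mixture of $\mu_k$ and $\mu_{k+1}$. Hence $\mu^t\to\mu$. □

In the next two lemmas a drill is followed from some date on, after an arbitrary past. We condition on $\pi$, fix a state $s$, and drop $s$ from the notation. Write $a=\pi(s)$, $v=U(s,a,\rho_s)$, $m=m_{D^*}(s,a)$ and
$$I_t=\mathbb 1\{s^t=s\},\qquad Y_t=\mathbb 1\{g^t(s)\ne a\},\qquad\lambda_t=\alpha_{n^t(a)+1}.$$

**Lemma 1.** *Almost surely, the mode is eventually always hold, $Q^t(a)\to v$, and $\sum_{t<T}I_tY_t=O(\sum_{t<T}\varepsilon_t)$.*

*Proof.* Let $J_t=I_tY_t$ in hold mode and $J_t=0$ in build mode. Let $Z_t=\sum_{b\ne a}Z^t_\theta(b)$. In hold mode a greedy action $b$ has $Q^t(b)\ge\theta_1$, so $\bar Q^{t+1}(b)\ge\theta$ if $t$ is large. Lemma 3(c) gives, for large $t$ in hold mode,
$$(\theta-m)J_t\le Z_t-Z_{t+1}+CI_te_t.\tag{4}$$

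Let $f_t$ be the probability that $(s,a)$ is played at $t$, given the past and $s^t$. Then $f_t\ge I_t\varepsilon_t/|A|$, with equality if $J_t=1$. Put $w_t=\lambda_t\varepsilon_t$, which is nonincreasing, and $X_t=Q^t(a)-v$. When $J_t=0$, a play of $(s,a)$ has mean profit $v$. Hence
$$X_{t+1}-X_t=-\lambda_tf_tX_t+O(w_tJ_t)+\Delta_t,\tag{5}$$
where $\Delta_t$ is a martingale difference with conditional variance at most $C\lambda_t^2f_t(1+X_t^2)$.

We have $\mathbb E\sum_t\lambda_t^2f_t\le\sum_n\alpha_n^2<\infty$, and $X_t$ is almost surely bounded. The three martingales
$$\sum_t\Delta_t,\qquad\sum_tw_tI_t(e_t-\varepsilon_t),\qquad\sum_t\lambda_t\big(\mathbb 1\{(s^t,a^t)=(s,a)\}-f_t\big)$$
therefore have summable conditional variances and converge almost surely. Convergence of the third implies $\sum_t\lambda_tf_t=\infty$.

By Lemma 3(a),
$$w_tZ_t\le C\varepsilon_t(t\varepsilon_t)^{-\kappa}t^\kappa=C\varepsilon_t^{1-\kappa}\to0.$$
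This is the step that requires $\kappa<1$.

Let the mode be constant on an interval $[u,u')$. If it is hold, multiply (4) by $w_t$ and sum by parts. Since $Z_t\ge0$ and $w_t$ is nonincreasing,
$$(\theta-m)\sum w_tJ_t\le w_uZ_u+C\sum w_tI_te_t\le o(1)+C\varepsilon_u\sum\lambda_tf_t.$$
Here the sums run over $[u,u')$, and $o(1)\to0$ as $u\to\infty$, uniformly in $u'$. In build mode the left side is zero. In either mode, (5) gives
$$X_{u'}-X_u=-\sum\lambda_tf_tX_t+o(1)\Big(1+\sum\lambda_tf_t\Big).$$

Fix $\eta>0$. If $X_t\le-\eta$ throughout a late interval of constant mode, then
$$X_{u'}-X_u\ge\frac\eta2\sum\lambda_tf_t-o(1).$$
The symmetric bound holds if $X_t\ge\eta$. Also $X_{t+1}-X_t\to0$ by Lemma 3(b). So, within one mode, $|X_t|$ cannot stay above $\eta$ forever, and at late dates it cannot pass from below $\eta$ to above any given larger level.

It follows that a hold spell that starts late never ends, since ending would require $Q^t(a)$ to fall from $\theta_2<v$ to below $\theta_1$. The mode is therefore eventually constant. Then $X_t\to0$, so the final mode is hold. Summing (4) and using Lemma 3(a) gives the last claim. □

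**Lemma 2.** $\mathbb P[Y_t=1]\to0$.

*Proof.* By Lemma 1, almost surely $n^t(a)\sim q(s)t$ and $n^t(b)=o(t)$ for $b\ne a$. Hence
$$\zeta_t=\max_{b\ne a}\lambda_t/\alpha_{n^t(b)}\to0.$$
Let $\Omega_k$ be the event that, for all $t\ge k$, the mode is hold, $|Q^t|\le C$, $\zeta_t\le1$, and all counts are at least $n_*$. For a suitable constant $C$, $\mathbb P[\Omega_k]\to1$.

For $b\ne a$, define the *lead* $L^b_t=(Q^t(b)-Q^t(a))/\alpha_{n^t(b)}$. If $(s,b)$ is played at $t$ and $n=n^t(b)$, then
$$L^b_{t+1}=(1/\alpha_{n+1}-1)(Q^t(b)-Q^t(a))+r^t-Q^t(a).$$
Call a non-experimental play of $(s,b)$ in hold mode a *punishment* of $b$. On $\Omega_k$ and for $t\ge k$, the lead changes by at most

- $r^t-\theta_1$ at a punishment of $b$,
- $C+|r^t|$ at an experiment,
- $\zeta_t(C+|r^t|)$ at a greedy play of $(s,a)$,

and it is unchanged otherwise.

Let $W^{b,u}_j$ be the sum of $\theta_1-r^t$ over the first $j$ punishments of $b$ from date $u$ on. If there are fewer than $j$, complete the sum with independent copies. This is a sub-Gaussian random walk with drift at least $2c_1=\theta_1-m>0$. Hence
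$$\mathbb P[W^{b,u}_j\le c_1j\text{ for some }j\ge K]\le Ce^{-cK}.\tag{6}$$

Suppose $k\le u<u'$, $Y_u=0$ and $g^{u'}(s)=b$. Then $L^b_u\le0\le L^b_{u'}$. If $b$ is punished $j$ times in $[u,u')$, then on $\Omega_k$,
$$W^{b,u}_j\le\sum_{i=u}^{u'-1}\big(e_i+\zeta_i(1-Y_i)\big)(C+|r^i|).\tag{7}$$

*Step 1: spells off target are short.* We claim that for large $k$, all $u\ge k$ and all $\ell$,
$$\mathbb P[\Omega_k,\ Y_u=0,\ Y_{u+1}=\dots=Y_{u+\ell}=1]\le Ce^{-c\ell}.$$
Except with probability $Ce^{-c\ell}$, at least $q(s)\ell/2$ dates in $(u,u+\ell]$ have state $s$ and no experiment. On the event in question, some $b$ is then punished at least $q(s)\ell/(2|A|)$ times. Apply (7) with $u'$ the date of its last punishment in this interval.

The right side of (7) is at most $(C+|r^u|)+\sum_{i=u}^{u+\ell}e_i(C+|r^i|)$. The exponential of this quantity has mean at most $C(1+C\varepsilon_k)^\ell$. For large $k$, it therefore exceeds $c_1q(s)\ell/(4|A|)$ with probability at most $Ce^{-c\ell}$. Together with (6), this proves the claim.

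By Lemma 1, $Y_t=0$ infinitely often. Decomposing according to the last zero before $t$ gives
$$\lim_{\ell\to\infty}\limsup_{t\to\infty}\mathbb P[Y_{t-\ell}=\dots=Y_t=1]=0.\tag{8}$$

*Step 2: a window contains few dates off target.* Fix $N$. As $u\to\infty$, with probability tending to one there is no experiment in $[u,u+N]$, and (7) holds with right side at most $1$ for $u'\le u+N$.

Suppose $Y_u=0$ and $Y_t=1$ on at least $K$ dates of the window. Since $Y_t$ is determined before $s^t$ is drawn, at least $q(s)K/2$ of the first $K$ such dates have state $s$, except with probability $Ce^{-cK}$. Then $W^{b,u}_j\le1$ for some $b$ and some $j\ge q(s)K/(2|A|)-1$. By (6),
$$\limsup_{u\to\infty}\mathbb P\Big[Y_u=0,\ \sum_{t=u}^{u+N}Y_t\ge K\Big]\le Ce^{-cK},\tag{9}$$
with constants that do not depend on $N$.

*Step 3: a long spell on target rarely ends at a given date.* Fix $K$. Suppose that $Y_{u-K}=\dots=Y_{u-1}=0$, that $Y_u=1$, and that no experiment occurs in $[u-K,u)$. The other $Q$-values in state $s$ do not move in this window, so $Q^u(a)\le Q^{u-j}(a)$ for all $j\le K$.

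Let $\tilde r^i$ be the profit that $(s,a)$ would earn at date $i$ against a plan drawn from $\rho_s$. The variables $\chi_i=I_i(\tilde r^i-v)$ are i.i.d., centered and nondegenerate. Since $Q^i(a)\to v$ and $\lambda_{u-j}/\lambda_u\to1$, on our event
$$0\ge\frac{Q^u(a)-Q^{u-j}(a)}{\lambda_u}=\sum_{i=u-j}^{u-1}\chi_i+o_{\mathbb P}(1)\quad\text{for all }j\le K.$$
The limiting probability of the event is thus at most that of a centered, nondegenerate random walk staying at or below $1$ for $K$ steps. Such a walk is almost surely unbounded above. Hence
$$\lim_{K\to\infty}\limsup_{u\to\infty}\mathbb P[Y_{u-K}=\dots=Y_{u-1}=0,\ Y_u=1]=0.\tag{10}$$

*Step 4: conclusion.* Set $Y_t=0$ at all integer dates before the drill starts. By compactness of $\{0,1\}^{\mathbb Z}$, any sequence of dates $t\to\infty$ has a subsequence along which $(Y_{t+i})_{i\in\mathbb Z}$ converges in law to some $Y^*$. By (9), for every $i$,
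$$\mathbb P\Big[\sum_{i'\ge i}Y^*_{i'}\ge K\Big]\le\mathbb P[Y^*_{i-\ell}=\dots=Y^*_i=1]+(\ell+1)Ce^{-cK}.$$
By (8), the first term on the right vanishes as $\ell\to\infty$, uniformly in $i$. Let $i\to-\infty$, then $K\to\infty$, then $\ell\to\infty$. This shows that $Y^*$ almost surely contains finitely many ones.

By (10), each $i$ has probability zero of being the position of the first one. Hence $Y^*\equiv0$ almost surely, and $\mathbb P[Y_t=1]\to0$. □

## A.3. Proof of Theorem 3

Let $\mu_\pi$ put mass $q(s)$ on $(s,\pi(s),\mathrm{BR}(\pi(s)))$. By (2), it is a strict element of $M^*$. Modify the $\mu_\pi$-drill by showing all inputs whenever $g^t(s^t)=\pi(s^t)$. For $t\ge t_0$, the consumer then chooses the prescribed plan anyway, so Lemmas 1 and 2 still apply. By Lemma 2, the contribution of such a drill to $\sigma^t$ tends to the zero measure, which satisfies (O).

Use the construction of Appendix A.2, with the zero measure in place of $\mu_i$ in the definition of a settled list. First move all open tickets into the modified drill. Then repeatedly move a fraction $\delta$ of the reserve into it. Almost every ticket enters the modified drill at a finite date and stays there.

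After that date, a period fails to be ordinary only if $e_t=1$ or $g^t(s^t)\ne\pi(s^t)$. The first two claims now follow from Lemmas 1, 2 and 3(a).

For the last claim, let $a$ be the unique Stackelberg action in state $s$, and put $v=U(s,a,\mathrm{BR}(a))$. Every $b\in D^*$ satisfies
$$\underline U_{D^*}(s,b)\le U(s,b,\mathrm{BR}(b))\le v,$$
and the second inequality is strict if $b\ne a$. By the last statement of Lemma 4, every maximizer of $\underline U_{D^*}(s,\cdot)$ over $A$ lies in $D^*$. The maximum is therefore at most $v$. An action $b\ne a$ with $\underline U_{D^*}(s,b)\ge v$ would be a maximizer, and so would lie in $D^*$, contradicting the strict inequality. Hence $m_{D^*}(s,a)<v$. □

## A.4. Proof of Proposition 1

Condition on $L$ being played in period $0$ with a profit of at least $K>0$. The probability of this event has a positive lower bound that depends on $K$ but not on the policy.

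Couple the algorithm with one that treats $L$ as greedy from period $1$ on. The two coincide until $Q^t(H)\ge Q^t(L)$ for the first time $t\ge1$. It suffices to show that, for the second algorithm and any non-anticipating consumer actions $(y_t)$, this never happens with probability at least $1/2$.

Let $H_t$ indicate a play of $H$, and let sums run over $1\le t<T$. The sums $\sum(H_t-\varepsilon_t/2)$ and $\sum(H_tr^t-\varepsilon_ty_t)$ are martingales whose increments have variance at most $C\varepsilon_t$. The sum $\sum[(1-H_t)r^t-(1-\varepsilon_t/2)(1+2y_t)]$ is a martingale whose increments have bounded variance. By the Hájek–Rényi inequality for martingales, there is $T_0$, independent of $K$ and of the policy, such that with probability at least $3/4$, for all $T\ge T_0$,
$$Q^T(H)\le2\,\frac{\sum\varepsilon_ty_t}{\sum\varepsilon_t}+\frac1{10},\qquad Q^T(L)\ge1+2\,\frac{\sum y_t}{T}-\frac1{10}.$$

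The weighted average exceeds the plain average by the most when $(y_t)$ is the indicator of an initial segment. The excess is therefore at most $\max_{x\in[0,1]}(\sqrt x-x)+o(1)=1/4+o(1)$. After enlarging $T_0$, we obtain $Q^T(L)>Q^T(H)$ for all $T\ge T_0$.

With probability at least $3/4$, the profits in periods $1,\dots,T_0$ are bounded by a constant independent of $K$ and of the policy. For large $K$, we then also have $Q^T(L)>Q^T(H)$ for $1\le T<T_0$. □

## A.5. Auxiliary lemmas

Fix $n_*\ge1$ such that $1/\alpha_{n+1}-1\le1/\alpha_n$ for all $n\ge n_*$.

**Lemma 3.** *For any non-anticipating sequence of plans and any pair $(s,a)$:*

*(a) Almost surely, $\sum_{t<T}e_t\sim\sum_{t<T}\varepsilon_t$, $n^t(s,a)\to\infty$, and $n^t(s,a)\ge ct\varepsilon_t$ for large $t$.*

*(b) $\bar Q^t$ is bounded by a constant. After the $n$-th play of $(s,a)$, $|Q-\bar Q|$ exceeds $\eta$ at that pair with probability at most $2\exp(-c\eta^2n^\kappa)$. Hence $Q^t-\bar Q^t\to0$ almost surely.*

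*(c) $Z^t_\theta(s,a)\le Ct^\kappa$ for $t\ge1$. If $(s,a)$ is played at $t$ and $n^t(s,a)\ge n_*$, then*
$$Z^{t+1}_\theta(s,a)\le\big(Z^t_\theta(s,a)+U(s,a,\tau^t)-\theta\big)^+.$$
*The positive part can be omitted if $\bar Q^{t+1}(s,a)\ge\theta$.*

*Proof.* (a) Apply the strong law for independent indicators to the experiments, and to the experiments that select $(s,a)$. Then use $\sum_{u<t}\varepsilon_u\ge t\varepsilon_t$.

(b) $\bar Q^t$ is a convex combination of $Q^0$ and mean profits. After $n$ plays, $Q-\bar Q$ is a combination of conditionally centered sub-Gaussian errors with deterministic weights. The sum $d_n$ of the squared weights satisfies $d_n=(1-\alpha_n)^2d_{n-1}+\alpha_n^2$. Since $(1-\alpha_n)\alpha_{n-1}\le\alpha_n$ for $n>n_*$, induction gives $d_n\le C\alpha_n$. Apply the sub-Gaussian Azuma inequality and the Borel–Cantelli lemma.

(c) The first claim follows from (b) and $n^t\le t$. For the rest, put $n=n^t(s,a)$ and note that
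$$\frac{\bar Q^{t+1}(s,a)-\theta}{\alpha_{n+1}}=\Big(\frac1{\alpha_{n+1}}-1\Big)(\bar Q^t(s,a)-\theta)+U(s,a,\tau^t)-\theta.$$
The first term on the right is at most $Z^t_\theta(s,a)$. □

**Lemma 4.** *Let the game be regular. Put $D=D_k$ and $D'=D_{k+1}$, and let $F$ be the set of pairs used by outcomes in $M(D)$.*

*Some $\nu\in M(D)$ satisfies (P) strictly on $F$ and (O) strictly on $R(D')$. Any finite nonnegative measure $\xi$ that satisfies (P) outside $F$ and (O) outside $R(D')$ is supported on $F\times R(D')$. In particular, $U(s,a,\tau)<m_D(s,a)$ whenever $(s,a)\notin F$ and $\tau\in R(D')$.*

*Proof.* Every outcome in $M(D)$ uses only actions in $D'$. By (O), it is supported on $F\times R(D')$.

Let $\mu$ be the outcome in part 2 of Definition 2. Its marginal $\mu(a)$ is positive on $D'$. For each $\tau\in R(D')$, choose a belief $\psi_\tau$ on $D'$ against which $\tau$ is uniquely optimal. Define $\mu'$ with the same marginal on $S\times A$ as $\mu$, as follows. Given $a$, choose each $\tau\in R(D')$ with probability $c\psi_\tau(a)/\mu(a)$, and choose $\mathrm{BR}(a)$ with the remaining probability. For small $c$ this is well defined, and it satisfies (O) strictly on $R(D')$. Take $\nu=(1-\eta)\mu+\eta\mu'$ with $\eta>0$ small.

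Given $\xi$, with marginal $\xi(s)$ on states, consider
$$\Big(1-\eta\frac{\xi(s)}{q(s)}\Big)\nu(s,a,\tau)+\eta\,\xi(s,a,\tau).$$
For small $\eta>0$ this is an outcome. It inherits (P) on $F$ and (O) on $R(D')$ from $\nu$, and all other constraints from $\xi$. It thus lies in $M(D)$ and is supported on $F\times R(D')$, and so is $\xi$. For the last statement, let $\xi$ be a point mass. □

**Lemma 5.** *The game is regular for Lebesgue-almost every $(u_Q,u_{\rm SR},p)$.*

*Proof.* *Part 1.* Assume $|A_{\rm SR}|\ge2$, as otherwise there is only one plan. Fix $D$ and $\tau$. Let $G$ be the matrix with rows $a\in D$, columns $(\phi,y)$ with $y\ne\tau(\phi)$, and entries
$$p(\phi|a)\,[u_{\rm SR}(a,\tau(\phi))-u_{\rm SR}(a,y)].$$
The plan $\tau$ is optimal against $\psi$ if and only if $\psi G\ge0$. It is uniquely optimal if and only if all these inequalities are strict.

If part 1 of Definition 2 fails at $\tau$, the zero-sum game $G$ has value $0$. The submatrix on the supports of two optimal strategies then has linearly dependent rows and linearly dependent columns. So some minor of $G$ vanishes.

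Expand any minor along the groups of columns that share a signal. Different allocations of rows to signals give different monomials in $p$, and each coefficient is a nonzero polynomial in $u_{\rm SR}$. The minor is thus a nonzero polynomial. It is homogeneous in each $p(\cdot|a)$, so it remains nonzero after normalizing the probabilities. It therefore vanishes only on a null set.

*Part 2.* Fix $u_{\rm SR}$ and $p$. For almost every $u_Q$, each function $\underline U_D(s,\cdot)$ has a unique maximizer. Fix $D$, a set $F\subseteq S\times D$, and a map $a^*:S\to A$. Call $u_Q$ *bad* if the unique maximizers are given by $a^*$, and $M(D)$ contains outcomes that use exactly $F$, none of which satisfies (P) strictly on all of $F$. Since each $M(D_k)$ is convex, it suffices to show that the set of bad $u_Q$ is null.

Consider the line obtained by adding a constant $x$ to $u_Q(s,a,\cdot)$ at all pairs with $a\ne a^*(s)$. Suppose $x<x'$ are both bad, and take an outcome in $M(D)$ at $x$ that uses exactly $F$. At $x'$, it satisfies (P) strictly at used pairs with $a\ne a^*(s)$, because their profits have risen and their outside options have not. At used pairs with $a=a^*(s)$, (P) is strict because all its plans lie in $R(D)$ and $\underline U_D(s,a^*(s))>m_D(s,a^*(s))$. This contradicts $x'$ being bad.

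Each such line therefore contains at most one bad point. The bad set is semialgebraic, and Fubini's theorem shows that it is null. □
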